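\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\OML}{O_{\rm ML}}
\newcommand{\Nt}{N_{\rm train}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\gain}{\mathcal{G}}

\title{Weight Decay in Deep Boltzmann Machines Is All or Nothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimum of the weight--decay training objective for wide deep Boltzmann machines (DBMs). The solution rests on a sharp threshold. A DBM whose squared weights sum to at most $16$ can capture only a limited amount of correlation, whatever its size. With a sum of $16+\epsilon$, two hidden layers approximate every distribution on any number of bits. Consequently, unless the training set is exponentially large, the optimal machine either memorizes it or sets every weight to zero. We find the exact regularization strength at which the optimum switches, and show that polynomially many hidden units suffice to reach this regime. On well separated data, no strength of regularization gives a nontrivial optimum that can be efficiently rejection sampled from a product distribution. Mixtures of product distributions succeed where a single one fails. They yield the gradient of any $n$--unit machine of squared weight norm at most $K$ in time $n^{O(K+1)}$, and we prove that this exponent has the optimal order under the exponential time hypothesis.
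\end{abstract}

\section{Introduction}

In 2009, Salakhutdinov and Hinton introduced the deep Boltzmann machine (DBM), an Ising model whose units are arranged in one visible and several hidden layers~\cite{SH09}. The standard training objective is the average log--likelihood with a penalty on the weights, known as weight decay:
\begin{equation}
\OML=\frac{1}{\Nt}\sum_{x\in x_{\rm train}}\log p(x)-\frac{\lambda}{2}\|w\|^2.\label{eq:obj}
\end{equation}
Here $p$ is the distribution of the visible units, $\|w\|^2$ is the sum of the squared weights and $\lambda>0$.

Two things are expected of the penalty. The first is that it limits overfitting regardless of the number of hidden units. For feed--forward networks, bounds on the weights are known to control capacity independently of width~\cite{Bar98,NTS15,GRS18}, and in some cases the penalized problem can be solved exactly at infinite width~\cite{SESS19}.

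The second is that it makes the model easy to sample. Wiebe, Kapoor, Granade and Svore~\cite{WKGS15} estimate the gradient of~\eqref{eq:obj} by instrumental rejection sampling (IRS), a classical counterpart of the quantum algorithm of~\cite{WKS14}. Both algorithms are efficient when the Gibbs distribution is close to a product distribution. Both works look to strong regularization to bring this about, with numerical evidence from small machines. They leave open how large $\lambda$ must be and what a machine can still learn at that value of $\lambda$.

We settle these questions for wide machines by computing the optimum of~\eqref{eq:obj}. Let $H$ be the entropy of the empirical distribution of the training set and let $H_1$ be the sum of the entropies of its individual bits. If $\log\Nt\le H_1/4$, then the supremum over DBMs of all depths and widths is
\begin{equation}
\sup\OML=\max\{-H-8\lambda,\;-H_1\}.\label{eq:main}
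\end{equation}
For arbitrary data on $n_v$ bits, the same formula holds to within $\frac12(1+\log n_v)$. The first term corresponds to machines that reproduce the training set and nothing else. The second corresponds to $w=0$. There is no intermediate regime (Table~\ref{tab:phases}).

\begin{table}[t!]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & $\lambda<(H_1-H)/8$ & $\lambda>(H_1-H)/8$\\
\hline
Objective & $-H-8\lambda$ & $-H_1$\\
\hline
$\|w\|^2$ & $16$ & $0$\\
\hline
Visible distribution & the training set & independent bits\\
\hline
\end{tabular}
\caption{The limit of any maximizing sequence of DBMs when $\log\Nt\le H_1/4$.\label{tab:phases}}
\end{table}

The cause is a device that we call a \emph{critical register}. It is a block of hidden units held at its phase transition, which costs $16$ in squared weight at any size. Its magnetization responds so strongly to perturbations that it can be programmed to act as a latent variable with an arbitrarily large alphabet, at vanishing further cost. Using $k$ registers we also show that, under the exponential time hypothesis, gradients at squared norm $16k+1$ cannot be estimated in time $n^{o(k)}$. IRS with a multimodal instrumental distribution takes time $n^{O(k)}$.

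Earlier universal approximation theorems for Boltzmann machines count units or layers and let the weights grow~\cite{LB08,Mon15}. To our knowledge, universality at a fixed total norm has not been observed before. Our construction uses several known ideas. These are the large fluctuations of the critical Curie--Weiss model~\cite{EN78}, the replication of binary units~\cite{TH01,NH10}, and the simulation of piecewise linear functions by hidden units~\cite{MCPZ13}.

On the computational side, sampling is known to be hard when the total norm is unbounded~\cite{LS10,GKK24}. The latter work uses Curie--Weiss blocks as gadgets that store one bit each. Cliques were encoded in low--dimensional sums of ridge functions, for rectifier networks, in~\cite{FGHS25}. The closest algorithm is that of Koehler, Lee and Risteski~\cite{KLR22}, which already implies the running time $n^{O(\|w\|^2+1)}$. Our lower bound matches it, and shows that a logarithmic factor in their exponent, which they asked about, cannot be removed in general.

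\section{Critical Registers}

A DBM has $n$ units with values in $\{0,1\}$, divided into a visible layer $v\in\{0,1\}^{n_v}$ and hidden layers $h^{(1)},\ldots,h^{(\ell)}$. Its energy is
$$E(x)=-\sum_i b_ix_i-\sum_{\{i,j\}}w_{ij}x_ix_j,$$
where the second sum is over pairs of units in consecutive layers. The case $\ell=1$ is the restricted Boltzmann machine (RBM). We write $P=e^{-E}$, $Z=\sum_xP(x)$ and $p(v)=\sum_hP(v,h)/Z$. As in~\cite{WKGS15}, each edge is counted once in $\|w\|^2$ and the biases are not penalized. Logarithms are natural, $[D]=\{0,\ldots,D-1\}$ and $a_+=\max\{a,0\}$. Matrix norms are operator norms unless marked otherwise.

Our first theorem states that each $16$ units of squared weight buy one latent variable with an alphabet of any size.

\begin{theorem}\label{thm:sim}
Consider a distribution on pairs $v\in\{0,1\}^{n_v}$, $z\in[D]^k$ of the form
$$\pi(v,z)\propto\exp\Big(\sum_{j}\big(\phi_j(z_j)+\langle\theta_j(z_j),v\rangle\big)+\sum_{i<j}\phi_{ij}(z_i,z_j)\Big),$$
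where all entries of the tables $\phi_j,\theta_j,\phi_{ij}$ are at most $B\ge1$ in absolute value. For every $\epsilon\in(0,1)$ there is a DBM with two hidden layers such that
$$\|w\|^2\le16k+\epsilon\qquad\mbox{and}\qquad e^{-\epsilon}\le p(v)/\pi(v)\le e^{\epsilon}\quad\mbox{for all }v.$$
Its size, and the time needed to construct it, are bounded by a fixed polynomial in $n_v,k,D,B$ and $1/\epsilon$. The weights incident to any single unit have squared norm at most $2\epsilon$.
\end{theorem}

The proof is in the appendix, and the idea is as follows. Take $N$ units in the second hidden layer and suppose that $N/2+y$ of them are on. Their entropy is approximately $-2y^2/N$, up to a constant. Join each of them, with weight $4/N$, to each of $N$ units in the first hidden layer. This costs $N^2(4/N)^2=16$, and with suitable biases it adds approximately $+2y^2/N$ to the log--probability of $y$. The two terms cancel, so $y$ is nearly uniform over a range much larger than $\sqrt N$. Other units can then read $y$, and reshape its distribution, through weights much smaller than $1/\sqrt N$. The total square of such weights is negligible.

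\begin{corollary}\label{cor:univ}
For every distribution $\hat p$ on $\{0,1\}^{n_v}$ and every $\epsilon\in(0,1)$ there is a DBM with two hidden layers, $\|w\|^2\le16+\epsilon$ and $p\ge e^{-2\epsilon}\hat p$. If $\hat p$ is the empirical distribution of $\Nt$ vectors, the machine can be constructed in time $\poly(n_v,\Nt,1/\epsilon)$.
\end{corollary}
\begin{proof}
Let $x_0,\ldots,x_{D-1}$ be the support of $\hat p$. Apply Theorem~\ref{thm:sim} with $k=1$ to $\pi(v,z)\propto\hat p(x_z)e^{-\gamma d_H(v,x_z)}$, where $\gamma=\log(n_v/\epsilon)$. This is allowed because the Hamming distance $d_H$ is affine in $v$. The normalizing constant is $(1+e^{-\gamma})^{n_v}\le e^\epsilon$, so $\pi(v)\ge e^{-\epsilon}\hat p(v)$.
\end{proof}

The constant $16$ is exact, and the change at $16$ is discontinuous. Fix a data distribution $\hat p$ with entropy $H$, sum of marginal entropies $H_1$, mean $\bar v$ and covariance matrix $\Sigma$. Let $q$ be the product of its marginals, and put
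$$T=H_1-H=\KL(\hat p\,\|\,q),\qquad \rho=2\|\Sigma\|.$$
The \emph{gain} of a machine is its improvement in log--likelihood over $q$:
\begin{equation}
\gain=H_1+\EE_{\hat p}\log p=T-\KL(\hat p\,\|\,p).\label{eq:gain}
\end{equation}

\begin{lemma}\label{lem:sub}
Let $\alpha$ be the sum of the squared weights on the edges that meet the visible layer, and let $\beta$ be the sum on the remaining edges. If $\beta<16$ then $\gain\le\rho\alpha/(16-\beta)$. In particular,
$$\gain\le\rho\,\|w\|^2/16$$
for every RBM, and for every DBM with $\|w\|^2\le16$.
\end{lemma}
\begin{proof}
For $v\in\RR^{n_v}$ let $g(v)=\log\sum_hP(v,h)$. Then $\nabla^2g=W_1\Cov(h^{(1)}|v)W_1^T$, where $W_1$ is the first weight matrix. We bound this covariance by the method of Dobrushin and F\"ollmer~\cite{Dob70,Fol82}.

Let $C$ be the symmetric matrix, indexed by hidden units, with entries $|w_{ij}|/4$. Grouping the layers by parity gives $C=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, with $\|C\|^2\le\|X\|_F^2=\beta/16<1$. Fix $v$ and a hidden unit $j$. Run two Gibbs samplers, one with $h_j$ clamped to $1$ and one with $h_j$ clamped to $0$. At each step update the same random unit in both, using the same uniform random number. A stationary law of the pair couples the two conditional distributions. Let $a_i$ be the probability under this law that the copies disagree at unit $i$.

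The logistic function is $\frac14$--Lipschitz, so stationarity gives $a_i\le(Ca)_i$ for $i\ne j$. Thus $a\le e_j+Ca$ entrywise, and iterating gives $a\le(I-C)^{-1}e_j$. Therefore
$$|\Cov(h_i,h_j|v)|\le{\rm Var}(h_j|v)\,a_i\le\tfrac14\big((I-C)^{-1}\big)_{ij}.$$
The block of $(I-C)^{-1}$ indexed by the odd layers is $(I-XX^T)^{-1}$. Entrywise domination implies domination in operator norm, so $\|\Cov(h^{(1)}|v)\|\le4/(16-\beta)$.

Taylor's theorem at $\bar v$ now gives
$$\EE_{\hat p}\,g\le g(\bar v)+\frac{2\,{\rm tr}(W_1^T\Sigma W_1)}{16-\beta}\le g(\bar v)+\frac{\rho\alpha}{16-\beta}.$$
The Gibbs variational principle and the convexity of $g$ give $\log Z\ge\EE_q\,g+H_1\ge g(\bar v)+H_1$. Subtracting proves the first claim. For the second, an RBM has $\beta=0$. If $\alpha+\beta\le16$ and $\beta<16$, then $\alpha/(16-\beta)\le(\alpha+\beta)/16$. In the remaining case $\alpha=0$, so $p$ is a product distribution and $\gain\le0$.
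\end{proof}

As an example, take as training set the $2^r$ words of the simplex code of length $n_v=2^r-1$. Its bits are uniform and pairwise independent, so $\rho=1/2$ and $T=(n_v-r)\log2$. Every DBM with $\|w\|^2\le16$ then has $\KL(\hat p\|p)\ge T-1/2$, which grows linearly with $n_v$. A DBM of polynomial size with $\|w\|^2\le16+\epsilon$ has $\KL(\hat p\|p)\le2\epsilon$. An RBM of any size needs $\|w\|^2\ge32(T-2\epsilon)$ to do as well, so the second hidden layer is essential.

\section{Training Boltzmann machines with weight decay}

From now on $\hat p$ is the empirical distribution of the training set. Let $O^*$ be the supremum of $\OML$ over all DBMs with $n_v$ visible units. We call a machine \emph{$\eta$--optimal} if $\OML\ge O^*-\eta$.

\subsection{Optimal machines}

\begin{theorem}\label{thm:main}
Let $O_0=\max\{-H-8\lambda,-H_1\}$. For every training set and every $\lambda>0$,
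$$0\le O^*-O_0\le(\rho-T)_+\le\tfrac12(1+\log n_v).$$
For $\eta\in(0,1)$, a DBM with two hidden layers and $\OML\ge O_0-\eta$ can be constructed in time $\poly(n_v,\Nt,1/\eta)$.

Suppose further that $T>\rho$, which holds whenever $0<\log\Nt\le H_1/4$. Then $O^*=O_0$, and the following hold at every depth and width.
\begin{enumerate}
\item If $\lambda<T/8$ and $\eta<T-\max\{\rho,8\lambda\}$, then every $\eta$--optimal machine satisfies
$$\KL(\hat p\,\|\,p)\le\eta\qquad\mbox{and}\qquad16<\|w\|^2\le16+2\eta/\lambda.$$
In particular, it outputs a training vector with probability at least $e^{-\eta}$.
\item If $\lambda>T/8$, then every $\eta$--optimal machine satisfies $\|w\|^2\le16\eta/(8\lambda-T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $s=\|w\|^2/16$, so that
$$\OML=-H_1+\gain-8\lambda s,\qquad O_0=-H_1+(T-8\lambda)_+.$$
If $8\lambda\ge T$, machines with $w=0$ and suitable biases approach $O_0$. Otherwise $\lambda\le n_v$, and Corollary~\ref{cor:univ} with $\epsilon=\eta/(2+n_v)$ gives $\OML\ge O_0-\eta$.

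Conversely, if $s\ge1$ then $\OML\le O_0$, because $\gain\le T$. If $s\le1$, Lemma~\ref{lem:sub} gives
\begin{equation}
\OML\le-H_1+(\rho-8\lambda)_+\le O_0+(\rho-T)_+.\label{eq:subobj}
\end{equation}

To bound $\rho-T$ we may assume $2\rho>1$. Let $u$ be a unit top eigenvector of $\Sigma$ and let $Y=2\langle u,v-\bar v\rangle$, so that $\EE_{\hat p}Y^2=2\rho$. Hoeffding's lemma gives $\EE_qe^{aY}\le e^{a^2/2}$. Averaging over a centered Gaussian $a$ of variance $t<1$ gives $\EE_qe^{tY^2/2}\le(1-t)^{-1/2}$. The variational formula for $\KL(\hat p\|q)$ then yields $T\ge t\rho+\frac12\log(1-t)$. With $t=1-1/(2\rho)$ this reads $\rho-T\le\frac12(1+\log2\rho)$, and $2\rho\le4\,{\rm tr}\,\Sigma\le n_v$.

The entropy of a bit is at least $4\log2$ times its variance. Hence $\rho\le2\,{\rm tr}\,\Sigma\le H_1/(2\log2)\le0.73H_1$. If $0<\log\Nt\le H_1/4$ then $T\ge0.75H_1>\rho$, as claimed.

In case 1, the condition on $\eta$ says that $O^*-\eta>-H_1+(\rho-8\lambda)_+$. By~\eqref{eq:subobj}, an $\eta$--optimal machine has $s>1$. By~\eqref{eq:gain},
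$$\eta\ge O^*-\OML=\KL(\hat p\,\|\,p)+8\lambda(s-1),$$
which gives both bounds. The last assertion follows from $\KL(\hat p\|p)\ge-\log p({\rm supp}\,\hat p)$.

In case 2 we have $\gain\le Ts$ for every $s$, by Lemma~\ref{lem:sub} for $s\le1$ and by $\gain\le T$ for $s\ge1$. Hence $\OML\le O^*-(8\lambda-T)s$.
\end{proof}

Unused units can be disconnected. Cases 1 and 2 therefore also describe the best machines of any fixed architecture whose first two hidden layers have a sufficiently large polynomial width. The condition on $\Nt$ is mild: if the bits have entropies bounded away from zero, only exponentially large training sets violate it.

\subsection{Height of barriers}

One might hope that a well regularized local optimum is separated from the memorizing machines by a high barrier. The next corollary, proven in the appendix, bounds all such barriers by about $8\lambda$, independently of the data and of the starting point.

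\begin{corollary}\label{cor:path}
Let $(w,b)$ be any DBM and let $\eta\in(0,1)$. After adding $\poly(n_v,\Nt,\|(w,b)\|_1,\lambda,1/\eta)$ disconnected units to its first two hidden layers, it can be joined by a continuous path of parameters to a machine with $\KL(\hat p\|p)\le\eta$ and $\OML\ge-H-8\lambda-\eta$. Along the path, $\OML$ is never more than $8\lambda+\eta$ below its initial value.
\end{corollary}

For large $\lambda$ this is nearly tight. A path from the best machine with $w=0$ to a machine with $\|w\|^2>16$ must cross $\|w\|^2=16$. By Lemma~\ref{lem:sub}, it has lost at least $8\lambda-\rho$ there.

\subsection{Instrumental distributions}

IRS draws $x$ from an instrumental distribution $Q$ and accepts it with probability $\min\{1,P(x)/(\kappa_AZ_QQ(x))\}$, where $Z_Q$ is an estimate of $Z$. Its error is controlled in~\cite{WKGS15} by the divergence
$$D_2(P/Z\,\|\,Q)=\frac12\sum_x\frac{P(x)^2}{Z^2Q(x)}-\frac12.$$
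We first show that, throughout the regime in which the optimal weights are nonzero, every product distribution fails on well separated data.

\begin{corollary}\label{cor:prod}
Suppose that the $\Nt\ge2$ training vectors are at pairwise Hamming distance at least $\Delta\ge1$. Consider an $\eta$--optimal machine in case 1 of Theorem~\ref{thm:main}, with $\eta\le1/50$. Any rejection sampler that uses a product distribution $Q$, and has total variation error at most $1/10$, accepts with probability at most $2\Nt2^{-\Delta}$.
\end{corollary}
\begin{proof}
Let $a$ be the acceptance probability. Let $\tilde p$ and $Q_v$ be the visible marginals of the output and of $Q$, so that $\tilde p\le Q_v/a$. By Pinsker's inequality, $\tilde p$ is within $1/5$ of $\hat p$ in total variation. Hence at least two training vectors $x,x'$ have $\tilde p$--probability at least $1/(2\Nt)$, since otherwise the distance would be at least $(\Nt-1)/(2\Nt)\ge1/4$. A product distribution satisfies $Q_v(x)Q_v(x')\le4^{-\Delta}$, and the bound follows.
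\end{proof}

Amplitude amplification reduces the expected number of trials only to its square root, so the quantum version~\cite{WKS14} meets the same obstacle. Multimodal instrumental distributions, suggested in~\cite{WKGS15} and studied as variational families in~\cite{JJ98}, remove it.

\begin{theorem}\label{thm:irs}
For every Boltzmann machine on $n$ units, with any graph and any biases, there is a mixture $Q$ of at most $(16n)^{\|w\|^2}$ product distributions such that
$$1+2D_2(P/Z\,\|\,Q)\le e^{7\|w\|^2}.$$
The mixture and an estimate $Z_Q$ are found by solving one concave mean--field problem per component. With $\kappa_A=e^{4\|w\|^2}/\epsilon$, IRS has total variation error at most $\epsilon$ and accepts with probability at least $\epsilon(1-\epsilon)e^{-7\|w\|^2}$.
\end{theorem}

The proof is in the appendix. The bound on the acceptance probability does not depend on the number of units or layers. In case 1 of Theorem~\ref{thm:main}, every $\eta$--optimal machine with $\eta\le\lambda/2$ has $\|w\|^2\le17$. Such machines can therefore be sampled in polynomial time, however small $\lambda$ is.

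\subsection{Complexity of gradients}

Each component of the gradient of the log--likelihood is the difference between a data expectation and a model expectation of $x_i$ or $x_ix_j$. Clamping the visible units changes the biases and does not increase $\|w\|$. Theorem~\ref{thm:irs} thus gives the whole gradient to additive error $\epsilon$ in time $n^{O(\|w\|^2+1)}\poly(1/\epsilon)$. We now give a matching lower bound under the exponential time hypothesis (ETH), which states that 3SAT on $m$ variables cannot be solved in time $2^{o(m)}$.

\begin{theorem}\label{thm:hard}
Consider DBMs with $n$ units, two hidden layers, one visible unit $v$ and $\|w\|^2\le K$. Each of the following problems is ${\rm W}[1]$--hard in the parameter $K$:
\begin{enumerate}
\item estimating $\langle v\rangle_{\rm model}$ to within $1/4$;
\item sampling the machine to within total variation distance $1/4$;
\item estimating $Z$ to within a factor of $2$.
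\end{enumerate}
None can be solved in time $f(K)n^{o(K)}$ by a randomized algorithm, for any computable $f$, unless ETH fails for randomized algorithms. The same statement holds with quantum algorithms in place of randomized ones.
\end{theorem}
\begin{proof}
We reduce from deciding whether a graph on the vertices $1,\ldots,D$ has a clique of size $k\ge2$. This problem is ${\rm W}[1]$--hard. By a deterministic reduction, an algorithm for it with running time $f(k)D^{o(k)}$ would refute ETH~\cite{CHKX06}.

Use the alphabet $\{0,\ldots,D\}$ and put $B=k\log(D+1)+20$. Let $\phi_{ij}(a,a')=0$ if $a=a'=0$ or if $\{a,a'\}$ is an edge, and let $\phi_{ij}(a,a')=-B$ otherwise. Let $\theta_1(0)=-10$ and $\theta_1(a)=10$ for $a\ne0$. All other tables are zero.

The only $z$ that avoid the penalty $-B$ are $z=0$ and the ordered cliques. The weights of $v=0$ and $v=1$ are $1$ and $e^{-10}$ for $z=0$, and they are $1$ and $e^{10}$ for each clique. All other $z$ have total weight at most $e^{-20}(1+e^{10})<10^{-4}$. Hence $\pi(v=0)<10^{-3}$ if there is a clique, and $\pi(v=1)<10^{-3}$ if there is none.

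Theorem~\ref{thm:sim} with $\epsilon=1/2$ gives a machine with $K=16k+1$ and $n\le(kD)^{O(1)}$, in which these two bounds hold with $0.002$ in place of $10^{-3}$. An estimate of $\langle v\rangle_{\rm model}$, or a constant number of samples, distinguishes the two cases. Lowering the visible bias by $20$ multiplies $Z$ by $p(0)+e^{-20}p(1)$. This factor is below $0.003$ in one case and above $0.99$ in the other, so two estimates of $Z$ also suffice.
\end{proof}

The algorithm of~\cite{KLR22} applies to a $\pm1$ Ising model with interaction matrix $J$. Suppose that $J$ has $d_+$ eigenvalues above $1/2$ and that its negative eigenvalues sum to $-\tau$. The running time is then $(n\|J\|)^{O(d_++1)}e^{O(\tau)}$, and its authors ask whether the factor $\log n$ in the exponent $d_+\log n$ is needed. Our instances have $\|J\|_F^2=O(k)$. Adding $I/4$ to $J$ leaves the distribution unchanged and makes $d_+$, $\tau$ and $\|J\|$ all $O(k)$. Under ETH, therefore, $n^{O(d_+)}$ cannot be replaced by $e^{O(d_+)}\poly(n)$.

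\section{Outlook}

In a wide DBM, weight decay acts as a fixed fee of $8\lambda$, after which every distribution is available at almost no further cost. Some natural alternatives do no better. Bounds on the weights entering each unit have been recommended for DBMs in place of weight decay~\cite{GCB13}. By the last statement of Theorem~\ref{thm:sim}, any positive bound on their Euclidean norm still allows universal approximation. The same statement shows that the penalty $\sum|w_{ij}|^a$ with $a>2$ can be made arbitrarily small. For $a<2$ the cost of a register grows with its size, and it would be interesting to find the optimal wide machines for those penalties.

Our results have two limitations. The width that we use is a polynomial of high degree, which we have not tried to optimize, and the smallest width at which memorization becomes optimal is open. The results also describe the objective and its barriers, and they do not show that gradient ascent builds a critical register. They do show that if a sufficiently wide DBM trained with weight decay learns correlations and generalizes, then the training procedure has stopped short of the optimum.

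\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:sim}}

\paragraph{Ridge form.} A pair $(z_i,z_j)$ is determined by $z_i+Dz_j\in[D^2]$. We can therefore write
$$\pi(v)\propto\Pi(v):=\sum_{z\in[D]^k}\exp\sum_r\psi_r(\langle u_r,z\rangle,v),$$
with at most $k^2$ terms $r$. There is one term with $u_r=e_j$ and $R_r=D$ for each $j$, and one with $u_r=e_i+De_j$ and $R_r=D^2$ for each $i<j$. The function $\psi_r(l,v)$ is defined for $l\in[R_r]$, is affine in $v$, and is bounded in absolute value by $\Psi=(n_v+1)B$. Put
$$G=\sum_ru_ru_r^T,\qquad S=k^2D^2,\qquad m=\lceil8Sn_vB^2/\epsilon\rceil.$$
Choose $A\ge\max\{16,8\Psi\}$ such that
\begin{equation}
mSe^{-A/(4m)}\le\frac\epsilon8,\qquad
\big(6kD^2\sqrt A\big)^k\exp\Big(1+\frac k2+2k^2\Psi+mS-\frac{A-1}{64D^2}\Big)\le\frac\epsilon8.\label{eq:A}
\end{equation}
Taking logarithms shows that a fixed polynomial in $n_v,k,D,B,1/\epsilon$ suffices. Finally, let $M$ be an even integer, to be chosen below, and put $N=M^3$ and $L=M^2$.

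\paragraph{The machine.} The second hidden layer consists of $k$ registers of $N$ units each. Let $N/2+y_j$ be the number of units that are on in register $j$, and put $t=y/L$. Both $y$ and $t$ are affine functions of the second layer. A unit in the first hidden layer is specified by its input $a$, an affine function of the two adjacent layers. Summing over that unit contributes a factor $1+e^a$. We use two kinds of units.

The \emph{amplifier units} keep the registers close to criticality. For $M\ge A\|G\|$ there is a $k\times k$ matrix $C$ with $C^TC=I-\frac{A}{2M}G$. Then $\|C\|\le1$ and
\begin{equation}
A\,t^TGt=\frac2N\big(\|y\|^2-\|Cy\|^2\big).\label{eq:cancel}
\end{equation}
For each $j$ we include $N$ units with input $4(Cy)_j/N$. We have $1+e^a=2e^{a/2}\cosh(a/2)$, and we choose the biases of the register units to cancel the factors $e^{a/2}$ up to a constant.

The \emph{table units} carry the tables. For each $r$ and each $1\le l<R_r$ we include $m$ units with input $Y_{r,l}/m$, where
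$$Y_{r,l}=2A\big(\langle u_r,t\rangle-l+\tfrac12\big)+\psi_r(l,v)-\psi_r(l-1,v).$$
There are at most $mS$ table units. The visible biases supply the term $\sum_r\psi_r(0,v)$, up to a constant.

\paragraph{The norm.} The edges of the amplifier units contribute $16\|C\|_F^2\le16k$ to $\|w\|^2$, and at most $16/N$ at any one unit. The edges between table units and visible units contribute at most $mSn_v(2B/m)^2\le\epsilon/2$. Since $\|u_r\|^2\le2D^2$, the edges between table units and registers contribute at most
$$mS\cdot N\Big(\frac{2A}{mL}\Big)^2\cdot2D^2=\frac{8SA^2D^2}{mM}.$$
For polynomially large $M$ this is at most $\epsilon/2$, and also $16/N\le\epsilon$. This proves both bounds on the weights.

\paragraph{The visible marginal.} Sum over the first hidden layer, and over the register states with a given $y$. By~\eqref{eq:cancel}, $p(v)$ is proportional to
$$F(v)=\sum_{y\in\ZZ^k}\zeta(y)\,e^{V(y/L,v)},$$
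where
\begin{align*}
V(t,v)&=-A\,t^TGt+\sum_r\Big(\psi_r(0,v)+\sum_{l=1}^{R_r-1}m\log\big(1+e^{Y_{r,l}/m}\big)\Big),\\
\zeta(y)&=\prod_{j=1}^k\left[\frac{\binom{N}{N/2+y_j}}{\binom{N}{N/2}}\,e^{2y_j^2/N}\right]\left[\cosh^N\Big(\frac{2(Cy)_j}{N}\Big)\,e^{-2(Cy)_j^2/N}\right].
\end{align*}
Binomial coefficients out of range are zero. For an integer $0\le a\le N/2$,
$$\log\frac{\binom N{N/2\pm a}}{\binom N{N/2}}=-2\sum_{i=1}^a{\rm artanh}\,\frac{2i-1}{N+1}\le-\frac{2a^2}{N+1}\le-\frac{2a^2}N+\frac12.$$
For $a\le N/4$ the same sum equals $-2a^2/N+O(a^4/N^3+a^2/N^2)$. Also $x^2/2-x^4/12\le\log\cosh x\le x^2/2$ for all real $x$. It follows that $\zeta\le e^{k/2}$ everywhere, and that for polynomially large $M$,
\begin{equation}
|\log\zeta(y)|=O(k^2D^4/M)\le\epsilon/8\qquad\mbox{whenever }\|y\|_\infty\le DL.\label{eq:flat}
\end{equation}
This is the last condition on $M$.

\paragraph{The potential.} The successive differences of the sequence $l\mapsto\psi_r(l,v)-A(\langle u_r,t\rangle-l)^2$ are the numbers $Y_{r,l}$. They decrease with $l$, because $A\ge2\Psi$. The maximum of the sequence is therefore its first term plus $\sum_l(Y_{r,l})_+$. Define
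$$V_0(t,v)=\sum_r\max_{l\in[R_r]}\big(\psi_r(l,v)-A(\langle u_r,t\rangle-l)^2\big).$$
Then
\begin{equation}
V-V_0=\sum_{r,l}m\log\big(1+e^{-|Y_{r,l}|/m}\big)\in[0,mS].\label{eq:soft}
\end{equation}
Let $\mathcal W$ be the set of $\xi\in L^{-1}\ZZ^k$ with $|\langle u_r,\xi\rangle|\le1/4$ for all $r$. The translates $z+\mathcal W$, for $z\in[D]^k$, are disjoint subsets of $L^{-1}\ZZ^k$. We call them \emph{wells} and split the sum $F(v)$ accordingly.

\paragraph{Inside the wells.} Let $t=z+\xi$ with $\xi\in\mathcal W$. Then $Y_{r,l}$ has the sign of $\langle u_r,z\rangle-l+\frac12$, and $|Y_{r,l}|\ge A/2-2\Psi\ge A/4$. Each maximum in $V_0$ is thus attained at $l=\langle u_r,z\rangle$, so
$$V_0(t,v)=\sum_r\psi_r(\langle u_r,z\rangle,v)-A\,\xi^TG\xi.$$
By~\eqref{eq:soft} and~\eqref{eq:A}, $0\le V-V_0\le\epsilon/8$. Together with~\eqref{eq:flat}, this shows that the wells contribute $\Gamma\,\Pi(v)$ to $F(v)$, up to a factor $e^{\pm\epsilon/4}$, where
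$$\Gamma=\sum_{\xi\in\mathcal W}e^{-A\xi^TG\xi}$$
does not depend on $v$. Put $\delta=1/(2kD\sqrt A)$. Every lattice point with $\|\xi\|_\infty\le\delta$ lies in $\mathcal W$ and has $A\xi^TG\xi\le1$. Hence $\Gamma\ge(L\delta)^k/e$.

\paragraph{Outside the wells.} Let $d(t)$ be the Euclidean distance from $t$ to $[D]^k$. Since $\|u_r\|\le2D$, a lattice point outside the wells has $d(t)>1/(8D)$. Keeping only the quadratic terms with $u_r=e_j$ in $V_0$, and using~\eqref{eq:soft}, gives $V\le k^2\Psi+mS-A\,d(t)^2$. Moreover
$$\sum_{t\in L^{-1}\ZZ^k}e^{-d(t)^2}\le D^k(1+\sqrt\pi L)^k\le(3DL)^k.$$
The points outside the wells therefore contribute at most
$$(3DL)^k\exp\Big(\frac k2+k^2\Psi+mS-\frac{A-1}{64D^2}\Big)\le\frac\epsilon8\,\Gamma\,\Pi(v).$$
The inequality uses~\eqref{eq:A}, the lower bound on $\Gamma$, and $\Pi(v)\ge e^{-k^2\Psi}$.

We conclude that $e^{-\epsilon/2}\le F(v)/(\Gamma\,\Pi(v))\le e^{\epsilon/2}$ for every $v$. Normalizing gives the stated bound on $p/\pi$. The machine has at most $2kN+mS$ hidden units. To obtain parameters of finite precision, run the construction with $\epsilon/2$ and round them to a sufficiently small inverse--polynomial accuracy.\qed

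\subsection{Proof of Corollary~\ref{cor:path}}

Let $p_s$ be the visible distribution of the given machine after all its parameters are multiplied by $s\in[0,1]$. Then $p_s\ge e^{-\Lambda}$, where $\Lambda=n_v+2\|(w,b)\|_1$. Let $x_1,\ldots,x_D$ be the distinct training vectors and put $\epsilon=\eta/(4+\lambda)$. On the new units we build the machine of Theorem~\ref{thm:sim} with $k=1$ and the table
$$\psi(0,v)=0,\qquad\psi(l,v)=\log\frac{\omega\,\hat p(x_l)}{p_s(x_l)}-\gamma\,d_H(v,x_l)\quad(1\le l\le D).$$
Here $\epsilon e^{-\Lambda}\le\omega\le1/\epsilon$ and $0\le\gamma\le\gamma_1:=\Lambda+\log(1/\epsilon)$. One polynomial bound $B$ covers all these tables. With $B$ fixed, the parameters of the construction depend continuously on the table.

The old and new machines share only visible units, so their unnormalized visible marginals multiply. The combined marginal is thus within a factor $e^{\pm2\epsilon}$ of the distribution $\pi'(v)\propto p_s(v)\sum_le^{\psi(l,v)}$. Starting from $s=1$, $\gamma=0$ and $\omega=\epsilon e^{-\Lambda}$, we proceed in four stages.
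\begin{enumerate}
\item Scale the parameters of the new units up from zero. Since $\gamma=0$ they have no edges to the visible layer, and the visible distribution remains $p_1$.
\item Raise $\gamma$ to $\gamma_1$. Throughout, $1\le\sum_le^{\psi(l,v)}\le1+\epsilon$, so $\pi'\ge p_1/(1+\epsilon)$.
\item Raise $\omega$ to $1/\epsilon$. When $\gamma=\gamma_1$, the normalizing constant of $\pi'$ is at most $1+\omega(1+\epsilon)$, so
$$\pi'\ge\frac1{1+\epsilon}\cdot\frac{p_s+\omega\hat p}{1+\omega}.$$
By concavity, mixing $p_1$ with $\hat p$ does not decrease its log--likelihood.
\item Lower $s$ to $0$. The same inequality gives $\pi'\ge\hat p/(1+\epsilon)^2$.
\end{enumerate}
At all times the log--likelihood is at most $4\epsilon$ below its initial value, and the squared norm is at most $16+\epsilon$ above its initial value. At the end, $\KL(\hat p\|p)\le4\epsilon$ and the squared norm is at most $16+\epsilon$. Since $4\epsilon+\lambda\epsilon/2\le\eta$, the corollary follows.\qed

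\subsection{Proof of Theorem~\ref{thm:irs}}

As in~\cite{KLR22}, we place a grid on the large eigendirections of the weight matrix. We control the remaining directions by revealing the units one at a time, in the spirit of the entropy arguments of~\cite{JKR19,Eld20}.

\paragraph{The mixture.} Write $-E(x)=\langle b,x\rangle+\frac12x^TWx$, where $W$ is symmetric with zero diagonal. Put $R=\|W\|_F^2=2\|w\|^2$. Let $\sigma_1,\ldots,\sigma_d$ be the eigenvalues of $W$ that exceed $1$. Let $U$ be the $d\times n$ matrix whose rows are corresponding orthonormal eigenvectors, scaled by $\sqrt{\sigma_j}$. Then $d\le{\rm tr}\,U^TU\le R$. The matrix $J=W-U^TU$ satisfies $J\preceq I$, $J_{ii}\le0$ and $\|J\|_F^2\le R$.

Let $\mathcal C$ be the set of $c\in\ZZ^d$ with $|c_j|\le\sqrt{\sigma_jn}+\frac12$ for all $j$. Then
$$|\mathcal C|\le\prod_j\sqrt{16n\sigma_j}\le\prod_j(16n)^{\sigma_j^2/2}\le(16n)^{\|w\|^2}.$$
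Put $f_c(x)=-E(x)-\frac12\|Ux-c\|^2$, which is a quadratic with Hessian $J$. Let $q_\mu$ be the product distribution with mean $\mu$, and let $\mathcal H(\mu)$ be its entropy. Since $\nabla^2\mathcal H\preceq-4I$, the function $f_c+\mathcal H$ is strongly concave on $[0,1]^n$. Its maximizer $\mu_c$ is interior, because the entropy has infinite slope at the boundary. Define
$$z_c=e^{f_c(\mu_c)+\mathcal H(\mu_c)},\qquad Z_Q=\sum_{c\in\mathcal C}z_c,\qquad Q=\sum_{c\in\mathcal C}\frac{z_c}{Z_Q}\,q_{\mu_c}.$$

\paragraph{One component.} Let $X$ have any distribution $\nu$ on $\{0,1\}^n$, with mean $\mu$, and let $I_\nu=\KL(\nu\|q_\mu)$. We claim that
\begin{equation}
2\,\EE f_c(X)\le2f_c(\mu)+I_\nu+R/4.\label{eq:mart}
\end{equation}
The $i$th increment of the martingale $\EE[X|X_1,\ldots,X_i]$ has the form $\Delta_i=\xi_ie_i+a_i$. Here $\EE\xi_i^2\le1/4$, and the vector $a_i$ is supported on the coordinates after $i$. The properties of $J$ give
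$$\Delta_i^TJ\Delta_i\le2|\xi_i|\,\|Je_i\|\,\|a_i\|+\|a_i\|^2\le\xi_i^2\|Je_i\|^2+2\|a_i\|^2.$$
By orthogonality of the increments, Pinsker's inequality and the chain rule,
$$2\sum_i\EE\|a_i\|^2=2\sum_j{\rm Var}\big(\EE[X_j|X_1,\ldots,X_{j-1}]\big)\le I_\nu.$$
Since $2\,\EE f_c(X)-2f_c(\mu)=\sum_i\EE\,\Delta_i^TJ\Delta_i$, this proves~\eqref{eq:mart}.

Next, stationarity at $\mu_c$ and Pinsker's inequality give
\begin{align}
f_c(\mu)+\mathcal H(\mu)&=\log z_c+\tfrac12(\mu-\mu_c)^TJ(\mu-\mu_c)-\KL(q_\mu\|q_{\mu_c})\nonumber\\
&\le\log z_c-\tfrac12\KL(q_\mu\|q_{\mu_c}).\label{eq:conc}
\end{align}
Now take $\nu\propto e^{2f_c}/q_{\mu_c}$. Its entropy is $\mathcal H(\mu)-I_\nu$, and $-\EE\log q_{\mu_c}(X)=\mathcal H(\mu)+\KL(q_\mu\|q_{\mu_c})$. Hence, by~\eqref{eq:mart} and~\eqref{eq:conc},
\begin{equation}
\log\sum_x\frac{e^{2f_c(x)}}{q_{\mu_c}(x)}=2\,\EE f_c(X)+2\mathcal H(\mu)-I_\nu+\KL(q_\mu\|q_{\mu_c})\le2\log z_c+\frac R4.\label{eq:one}
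\end{equation}

\paragraph{All components.} Every $x$ has some $c\in\mathcal C$ with $\|Ux-c\|^2\le d/4$. For this $c$ we have $P(x)^2\le e^{R/4}e^{2f_c(x)}$ and $Q(x)\ge z_cq_{\mu_c}(x)/Z_Q$. So~\eqref{eq:one} gives
\begin{equation}
\sum_x\frac{P(x)^2}{Q(x)}\le e^{R/2}Z_Q\sum_cz_c=e^{\|w\|^2}Z_Q^2.\label{eq:second}
\end{equation}
In the other direction, the Gibbs variational principle gives
$$\sum_xe^{f_c(x)}\ge\exp\big(\EE_{q_{\mu_c}}f_c+\mathcal H(\mu_c)\big)\ge z_c\,e^{-{\rm tr}(U^TU)/8}\ge z_c\,e^{-R/8}.$$
Also $\sum_ce^{f_c(x)}\le(1+\sqrt{2\pi})^dP(x)$ for every $x$. Thus $Z_Q\le e^{R/8}(1+\sqrt{2\pi})^RZ\le e^{3\|w\|^2}Z$. With~\eqref{eq:second}, this proves the bound on $D_2$.

As in~\cite{WKGS15}, Markov's inequality bounds the Gibbs probability of the set where $P>\kappa_AZ_QQ$ by
$$\frac1{\kappa_AZ_QZ}\sum_x\frac{P(x)^2}{Q(x)}\le\frac{e^{4\|w\|^2}}{\kappa_A}=\epsilon.$$
The output distribution is proportional to $\min\{P,\kappa_AZ_QQ\}$, so its total variation error is at most $\epsilon$. The acceptance probability is at least $(1-\epsilon)Z/(\kappa_AZ_Q)\ge\epsilon(1-\epsilon)e^{-7\|w\|^2}$.

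\paragraph{Precision.} The concave problems need only be solved approximately, which takes polynomial time. Suppose that $\tilde\mu\in[0,1]^n$ is within $\delta=1/(2n)$ of $\mu_c$ in each coordinate. The product distribution with means $(\tilde\mu_i+\delta)/(1+2\delta)$ is then at least $q_{\mu_c}/e$ pointwise. If each $z_c$ is also known to within a factor of $2$, the bounds above change only by constant factors.\qed

\end{document}
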